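# Threshold Functions Require 2.5n − o(n) Gates for log⁶ n ≤ k ≤ n − log⁶ n

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many binary gates does it take to decide whether at least $k$ out of $n$ bits are ones? Stockmeyer's lower bound from 1977 is only $2n+o(n)$ when $k=o(n)$, whereas the upper bound of Kulikov, Pechenev, and Slezkin approaches $4.5n$ as $k$ grows. We narrow this gap from both sides. Over the full binary basis, $2.5n-o(n)$ gates are necessary whenever $\log^6 n\le k\le n-\log^6 n$, and $4n+o(n)$ gates suffice whenever $k\le n/\log^{20}n$.

The lower bound does not use gate elimination. We show that a smaller circuit contains many small subcircuits that lose information about the number of ones, whatever the rest of the circuit feeds into them.

## 1 Boolean Circuits

### 1.1 Threshold Functions

A *circuit* is an acyclic network of gates, each computing an arbitrary binary Boolean operation. Let $\operatorname{size}(f)$ be the least number of gates in a circuit for $f$. We study the function
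$$\mathrm{THR}_n^k(x_1,\dots,x_n)=[x_1+\dots+x_n\ge k].$$
The *weight* of an assignment is its number of ones. Logarithms are binary.

Sergeev's recent survey [12] lists the following as the best general bounds:

- $\operatorname{size}(\mathrm{THR}_n^k)\ge 2n+\min\{k,n-k\}-O(1)$, by Stockmeyer [14];
- $\operatorname{size}(\mathrm{THR}_n^k)\le 4.5n+o(n)$, by Demenkov et al. [5];
- $\operatorname{size}(\mathrm{THR}_n^k)\le(4.5-2^{2-\lceil\log k\rceil})n+o(n)$ for constant $k\ge4$, proved by Kulikov, Pechenev, and Slezkin [9].

Stockmeyer's bound reaches $2.5n$ only around majority. A substitution that removes more than two gates per variable may use up one of the $k$ available ones, so his argument affords only about $k$ such substitutions.

### 1.2 New Results

We prove two bounds for circuits of unrestricted depth and fan-out.

- For $\log^6 n\le k\le n-\log^6n$ (Theorem 5),
$$\operatorname{size}(\mathrm{THR}_n^k)\ge 2.5n-o(n).$$
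- For $k\le n/\log^{20}n$ (Theorem 6),
$$\operatorname{size}(\mathrm{THR}_n^k)\le 4n+o(n).$$

Thus, for $\log^6n\le k\le n/\log^{20}n$, the leading constant lies in $[2.5,4]$ rather than $[2,4.5]$. The first result improves Stockmeyer's constant whenever, in addition, $\min\{k,n-k\}\le(1/2-\delta)n$ for a fixed $\delta>0$. It gives nothing new for majority and does not cover constant $k$.

Like the method of [9], the lower bound inspects small subcircuits. It has three steps:

1. we describe subcircuits, called *obstructions*, that fail to distinguish two assignments of different weights;
2. we show that a threshold circuit has few disjoint small obstructions;
3. we show that a circuit with few small obstructions has many gates.

### 1.3 Related work

Splitting a circuit into fan-out-free trees and counting wires is standard, see [11, 14]. Chukhin et al. [4] recently proved a tight $3n-O(1)$ bound for counting modulo 3 by affine substitutions; their theorem does not cover thresholds. Graphs of large girth were used to build very small circuits in [6]. Here, short cycles yield a lower bound, and we find them with the greedy procedure of [2].

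Our upper bound combines expander codes [13] with peeling of erasures [10]. Its closest relative is the grid compression of Krapivin, Przybocki, and Subercaseaux [8], which also marks occupied blocks and hashes them. It yields a CNF encoding with $4n+o(n)$ clauses, whose auxiliary variables may be guessed rather than computed.

## 2 Obstructions

Let $C$ be a minimum size circuit for $\mathrm{THR}_n^k$, with its gates ordered topologically. Only the output gate has out-degree zero. Up to negations, each gate is an XOR or an AND of two distinct nodes. Each input of an AND has a *controlling* value, which makes the gate constant.

### 2.1 A Game on Subcircuits

A *fragment* is a set $W$ of wires with two properties:

- every node has either all or none of its outgoing wires in $W$;
- every gate with an outgoing wire in $W$ has an incoming wire in $W$.

The nodes of the fragment are the endpoints of these wires. Its gates with no outgoing wire in $W$ are *terminal*. Wires outside $W$ that enter its gates are *side wires*.

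Consider the following game. A player holds a nonempty set $S$ of assignments to the inputs of the fragment, initially all of them. The gates of the fragment are *processed* in order. For each gate, an opponent announces constants on its side wires. The player may shrink $S$ at any time, and must make every terminal gate constant on $S$ as it is processed.

The player wins if the final $S$ contains assignments of different weights. An *obstruction* is a fragment on which the player has a winning strategy.

**Lemma 1.** If $4B^5\le\min\{k,n-k\}$, then $C$ does not contain $4B^4$ node-disjoint obstructions with at most $B$ inputs each.

*Proof.* Suppose it contains $K=4B^4$ of them. Fix all other inputs and play the $K$ games simultaneously. By induction, every processed gate that is terminal or lies outside all fragments is constant on the product of the current sets $S_i$. Hence side wires carry constants, and the circuit itself acts as the opponent. In the end, the output is constant on this product.

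It remains to make the weights in the product straddle $k$. Let $m_i$ and $r_i$ be the midpoint and the length of the smallest interval containing the weights in $S_i$. Let $M$ be $\sum_i m_i$ plus the weight of the fixed inputs. Choose the fixed inputs so that initially $|M-k|\le1/2$.

Suppose that a winning strategy wants to shrink $S_i$, changing $r_i$ from $r$ to $r'\ge1$ and moving $m_i$ by $\sigma$. Then $2|\sigma|\le r-r'$. Follow the strategy with probability
$$q=\frac{r}{r+2|\sigma|}\ge\frac{r}{2r-r'}\ge\frac{r'}{r}.$$
Otherwise *abandon* this game: replace $S_i$ by a single one of its elements, of minimum weight if $\sigma>0$ and of maximum weight if $\sigma<0$.

Each $m_i$ is now a martingale with values in $[0,B]$, and only one of them moves at a time. Hence the final $M$ has variance at most $KB^2/4$.

The quantity that equals $1/r_i$ until game $i$ is abandoned, and $0$ afterwards, is a submartingale. So each game survives with probability at least $1/B$. At the end,
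$$\mathbb E\Big[\tfrac12\sum_i r_i-|M-k|\Big]\ge\frac K{2B}-\frac{B\sqrt K}2-\frac12>0.$$
For some outcome, the product therefore contains both a weight below $k$ and a weight above $k$. This contradicts the output being constant. ∎

### 2.2 Trees, Bits, and Junctions

Call a gate a *root* if its out-degree differs from one. We may also mark further gates as roots. Assign each gate to the first root reached from it. This partitions the gates into *trees*. Choose the topological order so that the gates of each tree are consecutive.

A *bit* is an input of out-degree one (a *private* input), an input of out-degree two, or a derived bit as defined next. Let $H$ be the undirected graph on gates and bits whose edges are the wires inside trees and the wires leaving bits. Its maximum degree is three.

A *derived bit* is a root of out-degree two together with a *support*. A support is a path in $H$ from a private input to this root that visits each tree at most once and visits no later tree. It may pass through earlier derived bits. In $H$, a derived bit is a new node, from which the two wires of its root start.

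We consider subgraphs $G\subseteq H$ that contain all wires of their bits and in which every gate has degree at least two. We assume that the supports of the derived bits of $G$, expanded recursively, share no trees with each other or with $G$. Then $G$ together with these supports is a fragment.

The components left after deleting the bits from $G$ are its *junctions*. The last gate of a junction is terminal. When this gate is processed, it becomes a known function of the bits that the junction reads.

A *chain of length $j$* is a set of assignments $u_0<\dots<u_j$, compared coordinatewise. Call $S$ *simple* if it is a product of chains on disjoint sets of inputs, all of length one except at most one of length two, with the remaining inputs fixed. Its *dimension* is the sum of the lengths. Each bit will be a nondecreasing function of a single factor.

**Lemma 2.** Let $S$ be simple of dimension $d$. In each of the following cases, $\varphi$ is constant on a simple subset of $S$ of dimension at least $d-1$.

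(a) $\varphi$ is a function of two bits, or of two factors of length one. In this case no new factor of length two is created.

(b) All factors have length one, and $\varphi$ is computed by a junction that reads three bits and contains an AND with both incoming wires in $G$.

*Proof.* (a) If $\varphi$ depends on a single factor, shorten that factor by one. This is possible because among any three points, two have the same value.

Otherwise write $\varphi=\varphi(p,c)$, where $c$ is a factor of length one and $p$ is a nondecreasing 0/1 function of another factor. If $\varphi(0,c_0)=\varphi(1,c_1)$ for some $c_0\le c_1$, substitute $c=c_p$. This absorbs $c$ into the other factor. If there are no such $c_0,c_1$, then $\varphi$ depends on $p$ alone.

(b) By (a), we may assume that $\varphi=\varphi_2(\varphi_1(a,b),y)$ depends on three distinct factors. If $\varphi_2$ is an AND, fix $y$ to its controlling value.

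Otherwise $\varphi=y\oplus\psi(a,b)$, where $\psi$ is an AND up to negations. Then $\psi$ is nondecreasing or nonincreasing along one of the chains $00<01<11$ and $00<10<11$. Restrict $(a,b)$ to that chain, and let $y$ be whichever of $\psi,\bar\psi$ is nondecreasing on it. Three factors are replaced by one chain of length two. ∎

This lemma lets us treat derived bits as inputs. Not counting its final stretch to the root, a support has one more bit than junctions. By Lemma 2(a) and induction over derived bits, the player can keep one factor of length one in it.

If the root is constant on this factor, the player fixes everything else and wins. Otherwise the factor affects the circuit through the root only. We then call its lower element $0$ and its upper element $1$.

### 2.3 Barbells and Thetas

A *free end* is a private input, or a wire that enters a processed gate without affecting its value.

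A *barbell* is a path in $H$ each end of which is either a free end or is attached to a cycle at a gate of that cycle's last junction. The path and the cycles are otherwise disjoint. We also allow a degenerate barbell: two cycles that enter a common last tree by two wires each and are disjoint outside it, together with the subtree spanning these four wires.

A *theta with head $h$* consists of two gates $p,h$ joined by three internally disjoint paths. Its gates in the tree of $h$ must form one junction that does not contain $p$. All its other gates must lie in earlier trees. The following observation will be used repeatedly.

> (∗) A path that arrives at a theta from outside can be continued along one of the three paths to the head. The other two paths form a cycle whose last junction contains the head. Hence a theta can serve as an end of a barbell.

Indeed, $p$ and $h$ have no spare wires, so the path arrives at an inner gate of one of the three paths.

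**Lemma 3.** The player wins on a barbell, and on a theta whose gate $p$ is an AND. This remains true if some junctions reading two bits have already been processed, provided that the player has kept the assignments in which each such pair of bits is equal.

*Proof.* Consider a barbell. A cycle with $j$ bits has $j-1$ junctions before its last one. By Lemma 2(a), one of its factors survives them. Keep one such factor and fix the others.

Suppose that the path has $m$ junctions, counting the last junctions of the cycles. Each of them reads at most two factors. The bits between them and the two ends provide $m+1$ factors, so one factor survives.

A theta also has one more bit than junctions. Apply Lemma 2(b) at the junction of $p$ and Lemma 2(a) at all other junctions except the last. The dimension is then at least two, so $S$ contains a chain of length two. The last junction takes the same value on two of its three elements.

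Identifying two bits costs one dimension per junction, so the same counts prove the last claim. ∎

The main difficulty is that two thetas may overlap without containing a barbell.

**Lemma 4.** Suppose that two thetas have their heads in different trees, and that they intersect or are joined by a path. Then their union, together with that path, contains an obstruction.

*Proof.* Let $\Theta_i$ have head $h_i$ and other branch gate $p_i$, where $h_1$ lies in the earlier tree. If the thetas are disjoint, (∗) gives a barbell. So assume that they intersect.

**Reduction to two graphs.** If two paths of $\Theta_2$ avoid $\Theta_1$, they form a cycle. The third path leads from $h_2$ to $\Theta_1$, and (∗) again gives a barbell.

Otherwise $\Theta_2$ contains three internally disjoint *spokes* from $h_2$ to $\Theta_1$. To get them, follow each path from $h_2$ until it meets $\Theta_1$. If one path avoids $\Theta_1$, continue it through $p_2$ backwards along another path. The spokes end at distinct gates $t_1,t_2,t_3$, since a gate of $\Theta_1$ has at most one spare wire.

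Suppose that $t_1,t_2,t_3$ lie on one path of $\Theta_1$, in this order from $p_1$. The first two spokes and the piece $t_1t_2$ form a cycle. The third spoke continues to $h_1$, where it meets the cycle formed by the other two paths of $\Theta_1$. This is a barbell.

In the remaining cases, the union $G$ of $\Theta_1$ and the spokes is a subdivision of one of two 3-connected graphs:

- $K_{3,3}$, if each path of $\Theta_1$ contains one $t_i$;
- the triangular prism, if the paths are $p_1t_1t_2h_1$, $p_1t_3h_1$, and $p_1h_1$.

Call the paths of $G$ between consecutive branch gates *segments*. We show that the player wins on $G$.

**Quiet play.** A gate is *quiet* if it is an XOR, or if it has a side wire whose constant is not controlling. While the gates are quiet, the player keeps all assignments on which the terminal gates have the same values as on the all-zero assignment.

Each processed gate is then a parity of its incoming wires in $G$, up to negation. So $S$ is closed under flipping the bits of any path whose inner gates are processed and whose end wires enter unprocessed gates. In particular, the player can pass to any barbell or theta in $G$ whose branch gates are unprocessed. The player sets the other bits to zero and applies Lemma 3.

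If all gates of a cycle are processed quietly, flipping its bits changes no other wire, and the player wins. The gate $h_1$ is the last gate of a cycle. We may therefore assume that the first non-quiet gate $g$ comes no later than $h_1$. We regard $g$ as unprocessed while choosing a response. Thus $h_1$ and $h_2$ are unprocessed.

**Case 1: $g$ is a branch gate.** Then $g$ is an AND. By 3-connectivity, $G$ contains a theta with branch gates $g$ and $h_2$. Apply Lemma 3.

From now on, $g$ lies inside a segment. If a side constant controls $g$, its incoming wire in $G$ is a free end. Otherwise $g$ is a terminal AND.

For such a gate, a *control path* starts with one incoming wire of $g$, passes through processed gates only, and ends by entering an unprocessed gate other than $g$. The player can set the bits of this path either all to zero or all to one. One of these choices gives the first wire its controlling value. The other incoming wire of $g$ then becomes a free end. The player can still pass to any barbell that shares no bits with the control path.

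**Case 2: a side constant controls $g$, or there is a control path within the segment of $g$.** We obtain a free end leading to one endpoint of this segment, and all other segments remain available.

- If the segment is a spoke and the free end leads to $\Theta_1$, apply (∗).
- If it is a spoke and the free end leads to $h_2$, the other two spokes and a path in $\Theta_1$ supply a cycle. This gives a barbell.
- If it lies in $\Theta_1$, the rest of $\Theta_1$ is connected. With the spokes, it contains a theta with head $h_2$. Apply (∗).

**Case 3: otherwise.** Apart from $g$, the whole segment has been processed, including its endpoints. It is therefore either $t_1t_2$ in the prism or some $p_1t_i$.

For $t_1t_2$, run the control path through $t_1$ into its spoke. The free end leads through $t_2$ to $h_1$. With the other two paths of $\Theta_1$, this gives a barbell.

For $p_1t_i$, suppose first that another segment at $p_1$ contains an unprocessed gate, possibly its endpoint. This always holds in the prism. Run the control path through $p_1$ into that segment. Deleting the segments at $p_1$ leaves a theta with head $h_2$, and the free end leads to its gate $t_i$. Apply (∗).

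It remains to consider $K_{3,3}$, with $g$ on $p_1t_1$, say, and with $p_1t_2$ and $p_1t_3$ fully processed. Run the control path through $t_1$ into its spoke. Keep the free end leading to $p_1$, the segments $p_1t_2$ and $p_1t_3$, and the paths $\pi_1=t_2h_1t_3$ and $\pi_2=t_2h_2t_3$. Fix all other bits and resume quiet play in this subgraph.

If $\pi_1$ is processed quietly, it completes a cycle and the player wins. Otherwise a non-quiet gate $g'$ occurs on $\pi_1$ or $\pi_2$ while both still contain unprocessed gates.

If a side constant controls $g'$, we get a second free end, leading to $t_2$ or $t_3$. If not, run a control path from $g'$ towards $t_2$, continuing into the other $\pi_j$ if it reaches $t_2$. This path stops before $t_3$ and gives a free end leading to $t_3$. In both situations the two free ends are joined through $p_1$, forming a barbell. ∎

## 3 New Bounds

### 3.1 Lower Bound

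**Theorem 5.** For every $\delta>0$, all sufficiently large $n$, and all $k$ with $\log^6n\le k\le n-\log^6n$,
$$\operatorname{size}(\mathrm{THR}_n^k)\ge(2.5-\delta)n.$$

*Proof.* Fix a small $\varepsilon>0$, and assume that $C$ has $s\le2.5n$ gates. The constants hidden in $O(\varepsilon n)$ below are absolute.

Let $n_1,n_2,n_3$ count the inputs of out-degree one, two, and at least three. Let $t$ and $t'$ count the gates of out-degree at least two and at least three. The circuit has $2s$ wires, so
$$s\ge n_1+2n_2+3n_3+t+t'-1. \tag{1}$$
We prove that
$$3n_1+n_2\le2t+t'+O(\varepsilon n). \tag{2}$$
Together, these give $s\ge2.5n-O(\varepsilon n)$.

**Removing obstructions.** Mark at most $\varepsilon s$ extra roots so that every tree has $O(1/\varepsilon)$ gates. To do this, repeatedly cut off a minimal subtree with at least $1/\varepsilon$ gates. There are then at most $t+O(\varepsilon n)$ trees.

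Let $\ell=c\log n$ and $B=c'\ell/\varepsilon$, for sufficiently large constants $c=c(\varepsilon)$ and $c'$. Call an obstruction *small* if it has at most $B$ inputs and meets at most $B$ trees.

Take a maximal family of small obstructions, no two meeting the same tree. By Lemma 1, it has fewer than $4B^4$ members. Discard the trees they meet and the inputs feeding these trees. Only $o(n)$ inputs and wires are affected, and no small obstruction remains.

**The graph of trees.** Let $\Gamma$ be the multigraph whose vertices are the remaining trees. Each bit of out-degree two is an edge between the trees that read it, possibly a loop. Each private input is located at the tree that reads it. Call a component *small* if it has at most $\ell$ vertices.

We create derived bits while scanning the trees in order. Suppose that the current tree $Q$ is the last tree of a small component containing a private input. Choose a path from that input to the root of $Q$, visiting each tree at most once. Declare the root a derived bit with this support, and add its edge to $\Gamma$, if the following hold:

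- the root has out-degree two, and both its wires enter remaining trees;
- the support, expanded recursively, has at most $1/\varepsilon$ inputs.

A new edge joins trees later than $Q$, so the component of $Q$ never changes again. Each component yields at most one derived bit, and each bit is an edge of just one component. Hence supports are disjoint as required in Section 2.2.

The paths refused for having too many inputs use disjoint sets of inputs, so there are at most $\varepsilon n$ of them. Let $a$ be the number of small components containing a private input. Apart from $O(\varepsilon n)$ exceptions, each of them yields a derived bit or ends at a root of out-degree at least three. The final number $e$ of edges of $\Gamma$ thus satisfies
$$e\ge n_2+a-t'-O(\varepsilon n). \tag{3}$$

Every obstruction found below has $O(\ell)$ bits. It is therefore small, which is impossible.

**Short cycles.** Scan the trees again. At a tree $Q$, examine the edges to earlier trees one at a time. *Reject* an edge if it closes a cycle of length at most $\ell$ with previously accepted edges. Otherwise *accept* it.

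A rejected edge has an accepted *partner* at $Q$, namely the other edge of that cycle at $Q$. Their other ends are joined by a path of length less than $\ell$ among earlier trees.

Suppose that $Q$ has two rejected edges with different partners, or three with the same partner. Then $Q$ reads four bits that are connected in the earlier part of $H$, either in two disjoint pairs or all together. A tree of maximum degree three with four leaves contains two disjoint paths pairing up the leaves. In either case we get a degenerate barbell.

Consequently, $Q$ has at most two rejected edges. If it has two, they share a partner, and the three bits give a theta with $O(\ell)$ bits and head in $Q$. Call such a tree *heavy*.

None of the following can occur within distance $\ell$ in $\Gamma$:

- two private inputs, two loops, or a private input and a loop, since they give a barbell;
- a private input and a heavy tree, by (∗);
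- two heavy trees, by Lemma 4.

**Counting edges.** Consider a small component with $v$ vertices. Its accepted edges form a forest, and its first tree has no rejected edges. It has at most one heavy tree and at most one loop, hence at most $2v$ edges. If it contains a private input, then it contains exactly one and has neither a heavy tree nor a loop. In that case it has at most $2v-2$ edges.

Let the other components have $v'$ vertices in total. We use the Moore bound [1]: for $0<\eta\le1$, a graph on $v'$ vertices with average degree at least $2+\eta$ has a cycle of length $O(\eta^{-1}\log v')$. For large enough $c$, these components therefore have at most $v'+\varepsilon n$ accepted edges.

In these components, each ball of radius $\lfloor\ell/2\rfloor$ has at least $\ell/2$ vertices. So they contain only $O(n/\ell)$ private inputs, loops, and heavy trees. Their total number of edges is at most $2v'+O(\varepsilon n)$.

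Summing over all components gives
$$e+2a\le2t+O(\varepsilon n),\qquad a\ge n_1-o(n).$$
Combining this with (3) proves (2). ∎

### 3.2 Upper Bound

**Theorem 6.** For $1\le k\le n/\log^{20}n$,
$$\operatorname{size}(\mathrm{THR}_n^k)\le4n+o(n).$$

*Proof.* Split the input into $m=\lceil n/b\rceil$ blocks of length $b=\lceil\log^4n\rceil$, padding the last block with zeros. Take $r=\lceil cm^{4/5}k^{1/5}\rceil$ *checks*, where $c$ is a large constant.

Join each block by three edges to independent random checks. For $j\le k$, the probability that some $j$ blocks have at most $7j/4$ neighbors is at most
$$\big(O(1)\cdot m\,j^{1/4}r^{-5/4}\big)^j\le4^{-j}.$$
Fix a graph in which this happens for no $j$. For any $j\le k$ blocks, at least $2\cdot7j/4-3j=j/2$ checks then receive exactly one of their edges. So at least $j/6$ of these blocks have such an edge.

The circuit computes two things from the input:

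1. the OR of each block, using at most $n$ gates;
2. for each check, the bitwise XOR of the blocks along its edges, using at most $3n$ gates.

If at least $k$ blocks are nonzero, the answer is one. This test takes $O(m)$ gates. Otherwise we recover the nonzero blocks as follows.

First, sort $m$ records, each holding the OR of a block and the indices of its three checks. With Batcher's network [3], this extracts a list of the nonzero blocks in $O(m\log^3n)=o(n)$ gates.

Next, proceed in rounds. If a check has exactly one edge to a nonzero block that is not yet recovered, that block equals the value of the check XORed with the recovered blocks along its other edges. Each round recovers at least a sixth of the remaining blocks, so $O(\log n)$ rounds suffice.

To implement a round, sort the $r$ checks and the at most $3k$ edges of listed blocks by check index. A forward and a backward scan compute, for each check, the XOR of its recovered blocks and whether exactly one unrecovered edge remains. Then sort the edges back by block. Records have $O(b)$ bits and $k\le r$, so all rounds together use
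$$O(rb\log^3n)=O\big(n(kb/n)^{1/5}\log^3n\big)=o(n)$$
gates. Finally, add up the at most $kb$ recovered bits and compare the sum with $k$, using $O(kb)=o(n)$ gates. ∎

## 4 Further Directions

Our count stops at $2.5n$ because each tree is allowed to close one cycle. Such cycles do occur in correct circuits. Given $w=x\oplus y\oplus z$, the bit $(x\oplus w)\lor(y\oplus w)$ determines $x+y+z$, although $x$ and $y$ are each read in just two trees. Charging for such full adders is a natural route towards $3n$, the bound known for counting modulo 3 [4].

It would also be interesting to prove the $2.5n-o(n)$ bound for a constant threshold. It fails for $k=2$, where $2n+o(n)$ gates suffice [7], and our obstructions may need a logarithmic number of ones.
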